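# NECESSARY AND SUFFICIENT CONDITIONS FOR SEQUENTIAL DENSITY ESTIMATION WITH PRESCRIBED ACCURACY

Claude

*Autonomous unpublished manuscript*

**1. Introduction:** This paper is concerned with deciding when a density estimate is accurate enough for sampling to stop. Let $X_1,X_2,\ldots$ be i.i.d. with density $f$. Davies and Wegman (1973, 1975) studied the kernel estimator

$$\hat f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big)\tag{1.1}$$

together with a *naive rule*: recompute it after every $M$ observations, and stop once two consecutive values differ by less than $\varepsilon$. Under conditions on $K$ and $h_n$, they showed that the stopping variable has moments of all orders and that the stopped estimate tends to $f(x)$ as $\varepsilon\to0$. They left open how to make the mean square error meet a given level $\delta$. Goals of this kind were later reached under particular smoothness assumptions by Carroll (1976), Stute (1983), Martinsek (1992) and Efromovich (1995). We shall determine exactly which assumptions allow them to be reached, by any estimator and any rule.

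Densities are taken with respect to a $\sigma$-finite measure $\mu$ for which $L_1(\mu)$ is separable. Let $\mathcal F$ be any nonempty class of densities, and let $\theta$ map $\mathcal F$ into a separable metric space $(Y,d)$. The main examples are $\theta(f)=f(x)$, for densities continuous at $x$, and $\theta(f)=f$ with $Y=L_1$. A *procedure* is a stopping variable $N$ with an estimate $T$ based on $X_1,\ldots,X_N$. It is *closed* if $P_f[N<\infty]=1$ for every $f\in\mathcal F$. There are three usual meanings of prescribed accuracy.

(A) For all $\varepsilon,\alpha>0$, some closed procedure has $P_f[d(T,\theta(f))>\varepsilon]\le\alpha$ for all $f\in\mathcal F$.

(B) For all $\delta>0$, some closed procedure has $E_f\,d(T,\theta(f))^2\le\delta$ for all $f\in\mathcal F$.

(C) There are closed procedures $(N_\varepsilon,T_\varepsilon)$ with $P_f[d(T_\varepsilon,\theta(f))\le\varepsilon]\to1$ as $\varepsilon\to0$, for each fixed $f\in\mathcal F$.

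Criterion (B) is the aim of Davies and Wegman. Criterion (C) is a form of the asymptotic consistency of Chow and Robbins (1965).

A *test* is a measurable function $\varphi(X_1,\ldots,X_n)$ with values in $[0,1]$, and its power function is $\beta_\varphi(f)=E_f\varphi$. We give $\mathcal F$ the coarsest topology $\mathcal T$ making all power functions continuous, for all $n$. We call $\theta$ *piecewise continuous* if $\mathcal F$ is a countable union of closed sets such that the restriction of $\theta$ to each is continuous. The results are as follows.

i. (A) holds if and only if $\theta$ is continuous. (B) holds if and only if, in addition, $\theta$ satisfies the growth condition (3.1).

ii. (C) holds if and only if $\theta$ is piecewise continuous. The same condition is necessary and sufficient for meeting every mean square error level $\delta$ below a threshold that depends on $f$. It is also necessary and sufficient for the existence of shrinking fixed-sample confidence balls that are asymptotically valid at each $f$.

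iii. If $\mathcal F$ is a Borel, or more generally analytic, subset of $L_1$, then (C) holds if and only if every hypothesis $\theta(f)\in\Lambda$, with $\Lambda$ closed, has a consistent test. This is the principal theorem. The tests may be chosen separately for each $\Lambda$, with no uniformity in $f$ or $\Lambda$. The statement is false if only point and interval hypotheses are used.

iv. If $\mathcal F$ is convex, one hypothesis is enough. For $f(x)$ it is $f(x)=t$. For $f$ in $L_1$ it is $\int\sqrt{fw}\,d\mu=t$, where $w$ is any fixed positive density. In each case $t$ may be any interior point of the range of the functional.

The topology $\mathcal T$ comes from Le Cam and Schwartz (1960), who characterized the existence of consistent estimators. Bahadur and Savage (1956) and Singh (1963) found obstructions to (A) in terms of total variation. The existence of tests is better understood. Hoeffding and Wolfowitz (1958) treated sequential discrimination, and Dembo and Peres (1994) connected consistent testing with countable unions of closed sets. Recent criteria are due to Genin and Kelly (2017), Boeken, Skapinakis, Genin and Mooij (2026), Larsson, Ruf and Ramdas (2026) and Ramdas (2026). Our result on (A) is a close relative of this work. To our knowledge, the characterizations of (B) and (C), and the equivalences iii and iv, are new. Result iii is a statistical counterpart of a theorem of Jayne and Rogers (1982), discussed in section 5.

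Section 2 collects properties of $\mathcal T$. Section 3 treats (A) and (B). Section 4 treats (C) and returns to the naive rule. Section 5 proves iii, and section 6 specializes to $f(x)$ and $f$. Section 7 contains some closing remarks.

**2. Topological Structure of $\mathcal F$:** Topological terms applied to $\mathcal F$ refer to $\mathcal T$ unless we say otherwise. For a test on $n$ observations,

$$|\beta_\varphi(f)-\beta_\varphi(g)|\le n\|f-g\|_1.\tag{2.1}$$

Thus open sets are $L_1$-open. Since $L_1$ is separable, every family of open sets has a countable subfamily with the same union. We call this the Lindelöf property.

**Lemma 2.1:** For a closed procedure and a measurable set $B$, the function $f\mapsto P_f[T\in B]$ is continuous.

**Proof:** It is the supremum of the power functions $P_f[N\le n,\ T\in B]$, so it is lower semicontinuous. The same is true with the complement of $B$, and the two functions add to one. □

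**Lemma 2.2:** Let $W$ be a neighborhood of $g$. There are an open neighborhood $W'\subset W$ of $g$, constants $b,c>0$, and events $E_m$ determined by $X_1,\ldots,X_m$, such that

$$P_f(E_m)\le be^{-cm}\quad(f\notin W),\qquad P_f(E_m)\ge1-be^{-cm}\quad(f\in W').$$

**Proof:** There are $\eta>0$ and tests $\varphi_1,\ldots,\varphi_k$ on a common number $n$ of observations such that $W$ contains

$$\{f:\ \max_i|\beta_{\varphi_i}(f)-\beta_{\varphi_i}(g)|<3\eta\}.$$

Define $W'$ in the same way with $\eta$ in place of $3\eta$. Average each $\varphi_i$ over $\lfloor m/n\rfloor$ disjoint blocks, and let $E_m$ be the event that each average is within $2\eta$ of $\beta_{\varphi_i}(g)$. For $m<n$ take $E_m$ empty. Hoeffding's inequality gives both bounds. □

**Lemma 2.3:** Let $C\subset\mathcal F$ be closed. There are events $D_m$ determined by $X_1,\ldots,X_m$ such that $P_f(D_m)\le e^{-\sqrt m}$ for $f\in C$, while $P_f(D_m)\to1$ geometrically fast for each $f\notin C$.

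**Proof:** Apply Lemma 2.2 with $W=\mathcal F\setminus C$ at each point of $W$. Countably many of the resulting sets $W_i'$ cover $W$. Let $E_m^i,b_i,c_i$ be the corresponding events and constants. Choose $m_i\ge i$ so that $b_ie^{-c_im}\le2^{-i}e^{-\sqrt m}$ for $m\ge m_i$, and put $D_m=\bigcup_{i:\,m_i\le m}E_m^i$. □

For most familiar classes, piecewise continuity can be checked with distribution functions. The integrability condition below is the one used by Dembo and Peres (1994).

**Lemma 2.4:** Let $\mu$ be Lebesgue measure on a Euclidean space, and let $\mathcal F_k=\{f\in\mathcal F:\int f^{1+1/k}\le k\}$. On $\mathcal F_k$, $\mathcal T$ is the topology of convergence in distribution. If every $f\in\mathcal F$ belongs to $L_p$ for some $p=p(f)>1$, then piecewise continuity has the same meaning for the two topologies.

**Proof:** $\mathcal T$ is always the finer topology, and the other is metrizable. Suppose that $f_m\to f$ in distribution within $\mathcal F_k$. The $n$-fold products then converge in distribution, are tight, and are bounded in $L_{1+1/k}$. A test restricted to a large cube can be approximated in the dual space $L_{k+1}$ by continuous functions of compact support. Hence $\beta_\varphi(f_m)\to\beta_\varphi(f)$, which proves the first statement.

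The $L_{1+1/k}$ norm is a supremum of integrals against continuous functions of compact support. So $\mathcal F_k$ is closed in $\mathcal F$ for both topologies. Under the last hypothesis these sets cover $\mathcal F$, and we may intersect any given pieces with them. □

**3. Stopping Variables with Guaranteed Accuracy:**

**Theorem 3.1:** (A) holds if and only if $\theta$ is continuous. In that case the procedures can be chosen so that $P_f[N>m]\to0$ geometrically fast for every $f$.

**Proof:** Assume (A), and take $\alpha=1/3$. By Lemma 2.1,

$$\{f:\ P_f[d(T,\theta(g))\le\varepsilon]>1/2\}$$

is a neighborhood of $g$. For $f$ in it, the events $[d(T,\theta(g))\le\varepsilon]$ and $[d(T,\theta(f))\le\varepsilon]$ must intersect. Hence $d(\theta(f),\theta(g))\le2\varepsilon$.

Conversely, let $\theta$ be continuous. Apply Lemma 2.2 at each $g$ with $W=\{f:d(\theta(f),\theta(g))<\varepsilon\}$. Select points $g_1,g_2,\ldots$ whose sets $W_i'$ cover $\mathcal F$. Choose $m_i\ge i$ with

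$$\sum_{m\ge m_i}b_ie^{-c_im}\le2^{-i}\alpha.$$

Stop at the first $m$ such that $E_m^i$ occurs for some $i$ with $m_i\le m$, and report $\theta(g_i)$ for the least such $i$.

An error greater than $\varepsilon$ requires $f\notin W_i$ for the chosen $i$, so it has probability at most $\alpha$. If $f\in W_i'$, then $P_f[N>m]\le b_ie^{-c_im}$ for $m\ge m_i$. □

When $\theta$ is unbounded, rare premature stops can ruin the mean square error. The next theorem says exactly when this can be prevented.

**Theorem 3.2:** (B) holds if and only if $\theta$ is continuous and, for every $g\in\mathcal F$, there is a test $\psi$ with

$$\beta_\psi(g)>0\qquad\text{and}\qquad\sup_{f\in\mathcal F}\ d(\theta(f),\theta(g))\,\beta_\psi(f)<\infty.\tag{3.1}$$

The stopping variables can again be given geometric tails.

**Proof:** (B) implies (A) by Chebyshev's inequality, and hence implies continuity. Take the procedure for $\delta=1$, and let $\psi$ be the indicator of $[N\le n,\ d(T,\theta(g))\le n]$. For large $n$ we have $\beta_\psi(g)>0$, and

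$$d(\theta(f),\theta(g))\,\beta_\psi(f)\le n+E_f\,d(T,\theta(f))\le n+1.$$

For the converse, fix $g$ and $\psi$. For small $a>0$, the event $[\psi>a]$ has positive probability under $g$, and it has probability at most $\beta_\psi(f)/a$ under $f$. Let $A$ be the event that it occurs in each of two consecutive samples. Then $P_g(A)>0$, and $d(\theta(f),\theta(g))^2P_f(A)$ is bounded in $f$.

Take $W,W',E_m$ as in the preceding proof, with $\varepsilon^2=\delta/2$. Let $E_m^*$ be the event that $E_{\lfloor m/2\rfloor}$ occurs and that $A$ occurs in at least one of the consecutive blocks formed from the remaining $m-\lfloor m/2\rfloor$ observations. By independence,

$$\sup_{f\notin W}d(\theta(f),\theta(g))^2P_f(E_m^*)=O(me^{-cm/2}).\tag{3.2}$$

Also $P_f(E_m^*)\to1$ geometrically fast at each point of the open neighborhood $W'\cap\{f:P_f(A)>0\}$ of $g$.

Repeat the construction of Theorem 3.1 with these events and neighborhoods. Choose $m_i$ so that the left side of (3.2), summed over $m\ge m_i$, is at most $2^{-i-1}\delta$. The mean square error is then at most $\varepsilon^2+\sum_i2^{-i-1}\delta\le\delta$. □

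If $\theta$ is bounded, (3.1) holds with $\psi\equiv1$. For Bernoulli trials with $0<p<1$, it says that $\theta(p)$ grows no faster than some power of $1/(p(1-p))$. This resembles the condition of Keane and O'Brien (1994) for simulating one coin with another. Criteria (A) and (B) already differ on a familiar class of densities.

**Example 3.3:** Let $\mathcal F$ consist of the continuous unimodal densities on the line for which $x$ is not a mode, and let $\theta(f)=f(x)$. Then (A) holds and (B) fails.

Suppose that $g$ has a mode $y<x$; the other case is symmetric. For small $\eta$, the interval $[y,y+\eta]$ has more mass under $g$ than $[x-2\eta,x-\eta]$. The same is true for all $f$ near $g$, which forces $f$ to be nonincreasing on $[x-\eta,\infty)$. So $f(x)$ lies between the averages of $f$ over $[x,x+\eta]$ and $[x-\eta,x]$. Both averages are close to $g(x)$ when $\eta$ is small and $f$ is near $g$. Thus $\theta$ is continuous.

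Now let $g\in\mathcal F$ have compact support. Let $f_k$ be the equal mixture of two normal densities with common mean $x+1/k$ and standard deviations $1$ and $1/k$. Then $f_k(x)\to\infty$, while $f_k\ge cg$ with $c>0$ independent of $k$. Hence $\beta_\psi(f_k)\ge c^n\beta_\psi(g)$ for every test on $n$ observations, and (3.1) fails.

**4. Stopping Variables with Asymptotic Accuracy:**

**Theorem 4.1:** For any $\mathcal F$ and $\theta$, each of the following is equivalent to (C).

i. $\theta$ is piecewise continuous.

ii. There are procedures $(N_\delta,T_\delta)$, $0<\delta<1$, such that under every $f$ each $N_\delta$ has moments of all orders, and $E_f\,d(T_\delta,\theta(f))^2\le\delta$ for all $\delta$ below some $\delta_0(f)>0$.

iii. There are estimates $T_n$ and radii $R_n$, based on $X_1,\ldots,X_n$, such that under every $f$, with probability one, $R_n\to0$ and $d(T_n,\theta(f))\le R_n$ for all large $n$.

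iv. There is a sequence of closed procedures, the $n$-th reporting an estimate $T_n$ and a radius $R_n$, such that under every $f$ we have $R_n\to0$ in probability and

$$\liminf_{n\to\infty}P_f[d(T_n,\theta(f))\le R_n]>1/2.$$

**Proof:** Statement ii gives (C) on taking $\delta=\varepsilon^3$. Both (C) and iii give iv. Three implications remain.

*ii implies iii.* Let $(N^{(k)},T^{(k)})$ be the procedure for $\delta=8^{-k}$, and let $T^{(0)}$ be a constant. By Chebyshev's inequality and the Borel–Cantelli lemma, with probability one $d(T^{(k)},\theta(f))\le2^{-k}$ for all large $k$. Let $k(n)$ be the largest $k\le n$ with $N^{(k)}\le n$, or zero if there is none. Then $k(n)\to\infty$ with probability one. Take $T_n=T^{(k(n))}$ and $R_n=2^{-k(n)}$.

*iv implies i.* The sets

$$A_k=\{f:\ P_f[d(T_n,\theta(f))\le R_n]>1/2\ \text{ for all }n\ge k\}$$

cover $\mathcal F$. Fix $k$, any $g\in\mathcal F$, and $\varepsilon>0$. For some $n\ge k$, the event $[d(T_n,\theta(g))\le R_n\le\varepsilon]$ has probability greater than $1/2$ under $g$. By Lemma 2.1, applied to the pair $(T_n,R_n)$, this remains true on an open neighborhood $W$ of $g$. For $f\in W\cap A_k$ the event intersects $[d(T_n,\theta(f))\le R_n]$, so

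$$d(\theta(f),\theta(g))\le2\varepsilon.\tag{4.1}$$

Thus $\theta(f)\to\theta(g)$ as $f\to g$ within $A_k$, whether or not $g\in A_k$. Applying this at each point of $W\cap\overline{A_k}$ extends (4.1) to that set. Therefore $\theta$ is continuous on $\overline{A_k}$.

*i implies ii.* By taking finite unions, we may suppose that the closed pieces $C_1\subset C_2\subset\cdots$ are increasing and nonempty. Apply Theorem 3.1 to the class $C_k$, with $\varepsilon^2=\delta/2$ and $\alpha=2^{-k}\delta^4$. Call the resulting procedure $(N_k,T_k)$. It need not stop when $f\notin C_k$. Let $D_m^k$ be the events of Lemma 2.3 for $C_k$. Run all of these on the same observations, and define

$$N_\delta=\text{first }m\ge1/\delta\text{ such that, for some }k\le m,\ N_k\le m\text{ and }D_m^k\text{ does not occur.}\tag{4.2}$$

Report $T_k$ for the least such $k$, except that a fixed point $y_0\in Y$ is reported if $d(T_k,y_0)>1/\delta$.

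Fix $f$, and let $C_j$ be the first piece containing it. For $m\ge\max(j,1/\delta)$,

$$P_f[N_\delta>m]\le P_f[N_j>m]+e^{-\sqrt m},$$

so all moments are finite. The selected $T_k$ is farther than $\varepsilon$ from $\theta(f)$ with probability at most

$$\sum_{k\ge j}2^{-k}\delta^4+\sum_{k<j}\ \sum_{m\ge1/\delta}\{1-P_f(D_m^k)\}.$$

By Lemma 2.3 this is at most $2\delta^4$ for small $\delta$. Also for small $\delta$, an estimate within $\varepsilon$ of $\theta(f)$ is never replaced by $y_0$, and the error never exceeds $2/\delta$. The mean square error is then at most $\delta/2+8\delta^2\le\delta$. □

The idea in (4.2), of testing for a subclass and then using a procedure valid on it, appears for Hölder balls in Hoffmann and Nickl (2011). We next show that, as far as existence is concerned, one may insist either on a given estimator or on the naive rule.

**Theorem 4.2:** Let $\theta$ be piecewise continuous.

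i. If $S_n$ is any estimator that converges to $\theta(f)$ in probability under every $f$, then (C) holds with $T_\varepsilon=S_{N_\varepsilon}$ for suitable $N_\varepsilon$.

ii. If $Y$ is a nonzero normed space, there is one sequence of estimators $S_n$ for which the naive rule

$$N(\varepsilon)=\text{first }n\text{ such that }\|S_n-S_{n-1}\|<\varepsilon$$

has, under every $f$, moments of all orders and

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-2}E_f\|S_{N(\varepsilon)}-\theta(f)\|^2\le1.$$

Conversely, the existence of a sequence as in ii implies piecewise continuity.

**Proof:** i. Take $T_n,R_n$ from Theorem 4.1 iii. Stop at the first $n\ge1/\varepsilon$ with $R_n+d(S_n,T_n)\le\varepsilon$. This sum tends to zero in probability, so the rule is closed. With probability one, the error is at most $\varepsilon$ for all small $\varepsilon$.

ii. Take $(N^{(k)},T^{(k)})$ as in the preceding proof, with $T^{(0)}=0$, and a unit vector $e$. Put $S_0=0$, $\tau_0=1$ and $\tau_k=\max(N^{(k)},\tau_{k-1}+2)$. In the period $\tau_k\le n<\tau_{k+1}$, let $S_n$ be whichever of $T^{(k)}\pm2^{-k}e$ is farther from $S_{n-1}$, with the plus sign in a tie. Every difference in this period has norm at least $2^{-k}$, and the second has norm exactly $2^{1-k}$.

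Let $\varepsilon\le1$, and let $k$ be least with $2^{-k}<\varepsilon$. The rule stops in period $k$ or $k+1$, and no later than $\tau_{k+1}+1$. So it has all moments. Its error is at most

$$\varepsilon+\|T^{(k)}-\theta(f)\|+\|T^{(k+1)}-\theta(f)\|,$$

whose root mean square is at most $\varepsilon+2\varepsilon^{3/2}$ for small $\varepsilon$. For the converse, use the threshold $\varepsilon^2$ and Chebyshev's inequality to obtain (C). □

Part i applies to (1.1) whenever that estimator is consistent on $\mathcal F$.

**5. Stopping Variables Obtained from Tests:** Call the hypothesis $\theta(f)\in\Lambda$ *testable* if there are a number $\alpha<1$ and tests $\varphi_n(X_1,\ldots,X_n)$ whose power functions $\beta_n$ satisfy

$$\limsup_n\beta_n(f)\le\alpha\ \text{ if }\theta(f)\in\Lambda,\qquad\beta_n(f)\to1\ \text{ if }\theta(f)\notin\Lambda.$$

With $\gamma=(1+\alpha)/2$, we then have

$$\theta^{-1}(\Lambda)=\bigcup_m\bigcap_{n\ge m}\{\beta_n\le\gamma\},\qquad\theta^{-1}(Y\setminus\Lambda)=\bigcup_m\bigcap_{n\ge m}\{\beta_n\ge\gamma\}.\tag{5.1}$$

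So both sets are $F_\sigma$, that is, countable unions of closed sets.

Jayne and Rogers (1982) proved that a map from an analytic metric space to a metric space is piecewise continuous if inverse images of $F_\sigma$ sets are $F_\sigma$. Under the integrability condition of Lemma 2.4, Theorem 5.3 below could be deduced from this and Theorem 4.1. In general, however, $\mathcal T$ is a weak topology and we have no metric for it. We give a direct proof. Lemma 5.1, and the way it is used, follow Kačena, Motto Ros and Semmes (2012). The additional step is Lemma 5.2, which replaces convergent sequences by finite mixtures, in the spirit of the testing criterion of Kraft (1955) and Le Cam.

Assume that $\mathcal F$ is *analytic*. This means that $\mathcal F=\{f_z:z\in Z\}$, where $(Z,\rho)$ is a complete separable metric space and $z\mapsto f_z$ is continuous into $L_1$. Every nonempty Borel subset of $L_1$ is analytic.

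We transfer $\theta$, the power functions and $\mathcal T$ to $Z$. The closed sets of $Z$ are then the inverse images of those of $\mathcal F$, so piecewise continuity on $Z$ and on $\mathcal F$ are equivalent. Topological terms still refer to $\mathcal T$ unless marked with $\rho$. Open sets are $\rho$-open, and the Lindelöf property holds.

Call a subset of $Z$ *small* if it can be covered by countably many closed sets on each of which $\theta$ is continuous. Otherwise call it *large*. A countable union of small sets is small. Call $z\in Z$ *essential* for $A$ if every neighborhood of $z$ meets $A$ in a large set. The essential points of $A$ form a closed subset of $\overline A$. By the Lindelöf property, the remaining points of $A$ form a small set.

**Lemma 5.1:** Suppose that $\theta^{-1}(O)$ is $F_\sigma$ for every open $O\subset Y$, and let $A$ be large. There are points $z_1,z_2,\ldots$ and pairwise disjoint closed balls $Q_1,Q_2,\ldots$ in $Y$, of positive radii, such that $Q_i$ has center $\theta(z_i)$ and $z_i$ is essential for $A\setminus\theta^{-1}(Q_i)$.

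**Proof:** We arrange inductively that $z_i$ is essential for the smaller set $A\setminus\theta^{-1}(Q_1\cup\cdots\cup Q_i)$, which is therefore large.

Put $O=Y\setminus(Q_1\cup\cdots\cup Q_{i-1})$. Since $A\cap\theta^{-1}(O)$ is large, there is a closed $C\subset\theta^{-1}(O)$ with $A\cap C$ large. Let $D\subset C$ be the set of essential points of $A\cap C$. It is closed and large.

We claim that for some $z\in D$ and $r>0$, the point $z$ is essential for

$$\{w\in A\cap C:\ d(\theta(w),\theta(z))>r\}.\tag{5.2}$$

Suppose not. Then for each $z\in D$ and $r>0$, some open neighborhood $W(z,r)$ of $z$ meets (5.2) in a small set. Let $z'\in D\cap W(z,r)$. The neighborhood $W(z,r)\cap W(z',r)$ of $z'$ meets $A\cap C$ in a large set. After two small sets are removed, there remains a point $w$ with $\theta(w)$ within $r$ of both $\theta(z)$ and $\theta(z')$. So $d(\theta(z),\theta(z'))\le2r$. This makes $\theta$ continuous on $D$, which is impossible because $D$ is large.

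Let $z_i$ be the point given by the claim. Decrease $r$ until the closed ball $Q_i$ of radius $r$ about $\theta(z_i)$ lies in $O$. This only enlarges (5.2). □

**Lemma 5.2:** Let $z$ be essential for $A$, and let $n\ge1$. There are finitely many large sets $B_1,\ldots,B_k\subset A$, of $\rho$-diameter at most $1/n$, with the following property. For every test $\varphi$ on $n$ observations there is an $i$ such that

$$\beta_\varphi(w)\ge\beta_\varphi(z)-1/n\quad\text{for all }w\in B_i.$$

**Proof:** Let $A^*$ be the set of points about which every $\rho$-ball meets $A$ in a large set. By separability $A\setminus A^*$ is small, so $z\in\overline{A^*}$.

Every bounded measurable function of $n$ observations is an affine function of a test. Hence the product density $f_z^{\otimes n}$ lies in the weak closure of $\{f_w^{\otimes n}:w\in A^*\}$ in $L_1(\mu^n)$. The weak and norm closures of a convex set coincide. There are therefore points $w_1,\ldots,w_k\in A^*$ and convex weights $\lambda_i$ with

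$$\Big\|f_z^{\otimes n}-\sum_i\lambda_if_{w_i}^{\otimes n}\Big\|_1\le\frac1{2n}.$$

Consequently $\max_i\beta_\varphi(w_i)\ge\beta_\varphi(z)-1/(2n)$ for every $\varphi$. Let $B_i$ be the intersection of $A$ with a $\rho$-ball about $w_i$, of radius at most $1/(2n)$, on which $\|f_w-f_{w_i}\|_1\le1/(2n^2)$. The result follows from (2.1). □

**Theorem 5.3:** Let $\mathcal F$ be an analytic subset of $L_1$. Then (C) holds if and only if the hypothesis $\theta(f)\in\Lambda$ is testable for every closed $\Lambda\subset Y$.

**Proof:** Assume (C). Take $T_n,R_n$ from Theorem 4.1 iii, and reject when $d(T_n,\Lambda)>R_n$. Since $\Lambda$ is closed, with probability one the decision is correct for all large $n$.

Now assume that every closed hypothesis is testable. By (5.1), Lemma 5.1 is available. Suppose that (C) fails, so that $Z$ is large. We shall construct a closed hypothesis that is not testable.

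At each step of the construction we have a finite union $Q$ of closed balls in $Y$ and finitely many *nodes* $(A,z)$, where $A\subset Z$ and $z\in Z$. Every node satisfies

$$\theta(z)\in\operatorname{int}Q,\qquad z\text{ is essential for }A\setminus\theta^{-1}(Q).\tag{5.3}$$

There may also be finitely many *waiting sets* $B$, for each of which $B\setminus\theta^{-1}(Q)$ is large.

*Turning a waiting set into a node.* Let $B$ be waiting. Apply Lemma 5.1 to $B\setminus\theta^{-1}(Q)$, obtaining $z_i$ and $Q_i$. For any $A$ and any $i\ne j$, disjointness gives

$$A\setminus\theta^{-1}(Q)=\big[A\setminus\theta^{-1}(Q\cup Q_i)\big]\cup\big[A\setminus\theta^{-1}(Q\cup Q_j)\big].$$

A point that is essential for a union of two sets is essential for one of them. If the union is large, so is one of them. Thus each existing node, and each other waiting set, loses its property for at most one $i$ when $Q$ is replaced by $Q\cup Q_i$. Choose $i$ outside these finitely many values. Replace $Q$ by $Q\cup Q_i$, and replace the waiting set $B$ by the node $(B,z_i)$. All the required properties are preserved.

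*The rounds.* In round $0$, start with $Q$ empty and turn $Z$ into a node $(A_0,z_0)$. Write $Q^{(n)}$ for the set $Q$ at the start of round $n\ge1$. In that round, for every node $(A,z)$ then present, apply Lemma 5.2 to $z$, $A\setminus\theta^{-1}(Q^{(n)})$ and $n$. Since $\theta^{-1}(Y\setminus Q^{(n)})$ is $F_\sigma$, each resulting set has a large subset $B$ with

$$\overline B\cap\theta^{-1}(Q^{(n)})=\emptyset.\tag{5.4}$$

Declare all these subsets waiting, and then turn them into nodes one at a time. Those that came from $(A,z)$ are its *children in round $n$*. Each round has finitely many steps.

*The hypothesis.* Let

$$\Lambda=Y\setminus\bigcup_n\operatorname{int}Q^{(n)}.$$

This set is closed. Let $\beta_n$ be the power functions of its tests. By (5.3), $\beta_n(z)\to1$ for every node $(A,z)$.

Begin with $(A_0,z_0)$ and $n_0=0$. Given a node $(A_{j-1},z_{j-1})$ created in round $n_{j-1}$, choose $n_j>n_{j-1}$ with $\beta_{n_j}(z_{j-1})\ge1-1/j$. By Lemma 5.2, one of its children $(A_j,z_j)$ in round $n_j$ satisfies

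$$\beta_{n_j}\ge1-1/j-1/n_j\quad\text{throughout }A_j.\tag{5.5}$$

The sets $A_j$ are nonempty and decreasing, and their $\rho$-diameters tend to zero. By completeness their $\rho$-closures have a common point $w$, which also lies in every $\overline{A_j}$.

By (5.4), $\theta(w)\notin Q^{(n_j)}$ for every $j\ge1$. Since the sets $Q^{(n)}$ increase, $\theta(w)\in\Lambda$. But (5.5) gives $\beta_{n_j}(w)\to1$, contrary to $\limsup_n\beta_n(w)\le\alpha<1$. □

**Example 5.4:** Closed sets cannot be replaced by intervals in Theorem 5.3, and the strict inequality in Theorem 4.1 iv cannot be weakened.

For $0\le p\le1$, let $f_p$ equal $2p$ on $[0,\frac12]$ and $2(1-p)$ on $(\frac12,1]$. On this class $\mathcal T$ is the usual topology of $p$. Enumerate the rationals as $q_1,q_2,\ldots$. For real $p$ put $J(p)=\sum_{q_i\le p}2^{-i}$, and let $\theta(f_p)=J(p)$.

A point or interval hypothesis about $\theta$ says that $p$ lies in an interval, possibly degenerate. It can be tested with the sample proportion $\hat p$, by moving closed endpoints outward and open endpoints inward by $n^{-1/3}$. However, by Baire's theorem, any countable closed cover of $[0,1]$ has a member containing an interval, and hence a jump of $J$. So (C) fails.

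Given $\varepsilon$, choose $k$ with $2^{-k}\le\varepsilon$, and let $2\eta$ be less than every gap among $q_1,\ldots,q_k$. Take enough observations that $|\hat p-p|\le\eta$ with probability at least $1-\varepsilon$. On this event, one of $J(\hat p\pm\eta)$ is within $\varepsilon$ of $J(p)$. Choose between them by the order of two further observations. The coverage is at least $(1-\varepsilon)/2$.

**6. The Parameters $f(x)$ and $f$:** Fix a strictly positive density $w$, and let

$$H(f)=\int\sqrt{fw}\,d\mu.$$

We first show that estimating the whole density to a prescribed accuracy is possible exactly when this one number can be so estimated. The argument is an instance of the principle that strict convexity turns weak convergence into strong convergence; see Visintin (1984).

**Theorem 6.1:** On any class of densities, the parameter $f\in L_1$ is continuous if and only if $H$ is. Hence each of (A), (B) and (C) holds for $f\in L_1$ if and only if it holds for $H(f)$.

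**Proof:** Replacing $\mu$ by $w\,d\mu$, we may suppose that $\mu$ is a probability measure and $w=1$. One direction follows from $|H(f)-H(g)|\le\|f-g\|_1^{1/2}$.

Suppose that $H$ is continuous at $g$. For $b>1$ put $q=\min\{b,\max(1/b,\sqrt g)\}$, and define

$$\Delta(f)=\int\frac{(\sqrt f-q)^2}{q}\,d\mu=\int\frac fq\,d\mu+\int q\,d\mu-2H(f).$$

Since $1/q$ is bounded, $\Delta$ is continuous at $g$. The sets $[\sqrt g>b]$ and $[\sqrt g<1/b]$ each contribute at most $1/b$ to $\Delta(g)$, and the rest contributes nothing. So $\Delta\le3/b$ on a neighborhood of $g$. Since $\int q\,d\mu\le2$, the Schwarz inequality gives, on that neighborhood,

$$\int|\sqrt f-\sqrt g|\,d\mu\le\sqrt{2\Delta(f)}+\sqrt{2\Delta(g)}\le2\sqrt{6/b}.$$

If the left side tends to zero, then $f\to g$ in measure, and hence in $L_1$ by Scheffé's theorem. As $b$ is arbitrary, continuity follows.

Both parameters are bounded, so the last assertion follows from Theorems 3.1, 3.2 and 4.1. □

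In particular, if the value of $H(f)$ is known, then $f$ can be estimated in $L_1$ with guaranteed accuracy, with no assumption on smoothness, shape or tails.

**Theorem 6.2:** Let $\mathcal F$ be convex, not necessarily analytic. Consider either of the following cases:

i. $\theta$ is real and affine, as is $f(x)$, and $h=\theta$;

ii. $\theta(f)=f\in L_1$, and $h=H$.

Let $\inf_{\mathcal F}h<t<\sup_{\mathcal F}h$. Then (C) holds for $\theta$ if and only if the single hypothesis $h(f)=t$ is testable.

**Proof:** If (C) holds for $\theta$, then it holds for $h$. The first paragraph of the proof of Theorem 5.3 then supplies a test, and does not use analyticity.

Conversely, suppose that $h(f)=t$ is testable. By (5.1), $h^{-1}(t)$ is $F_\sigma$. Choose $f_-,f_+\in\mathcal F$ with $h(f_-)<t<h(f_+)$. For $k\ge2$ and $0\le a\le1$, put

$$G_k(f,a)=\frac1kf+\Big(1-\frac1k\Big)\{(1-a)f_-+af_+\}.\tag{6.1}$$

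The power of a test at $G_k(f,a)$ is a finite sum of polynomials in $a$ multiplied by power functions at $f$. Thus $G_k$ is continuous from $\mathcal F\times[0,1]$ to $\mathcal F$. It follows that

$$\Gamma_k=\{(f,a):\ h(G_k(f,a))=t\}$$

is a countable union of closed sets $\Gamma_{kj}$.

For each $f$ and all large $k$, we have $h(G_k(f,0))<t<h(G_k(f,1))$. By the intermediate value theorem, $(f,a)\in\Gamma_k$ for some $a$. Hence the projections $C_{kj}$ of the sets $\Gamma_{kj}$ cover $\mathcal F$.

On $\Gamma_k$, the map $(f,a)\mapsto\theta(f)$ is continuous. In case i it is an affine function of $a$ alone. In case ii, $H$ is constant on $G_k(\Gamma_k)$, so by Theorem 6.1 the map $G_k$ is continuous from $\Gamma_k$ into $L_1$. We may then solve (6.1) for $f$.

Because $[0,1]$ is compact, projection onto $\mathcal F$ takes closed sets to closed sets. So $C_{kj}\cap\theta^{-1}(\Lambda)$ is closed for every closed $\Lambda\subset Y$. Thus $C_{kj}$ is closed and $\theta$ is continuous on it. Theorem 4.1 completes the proof. □

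Smoothness assumptions usually say that some norm of $f$ is finite. For such assumptions the criterion is explicit, and random stopping does not enlarge the set of solvable problems.

**Theorem 6.3:** Let $\mathcal B$ be a Banach space that is continuously embedded in $C[0,1]$ and contains the constants. Let $\mathcal F$ be the set of densities in $\mathcal B$, and let $\theta$ be a bounded linear map from $\mathcal B$ to a separable normed space. Write $\|u\|_*=\sup_y|\int_0^yu|$. Then (C) holds if and only if

$$\theta(u_m)\to0\quad\text{whenever }\sup_m\|u_m\|_{\mathcal B}<\infty\text{ and }\|u_m\|_*\to0.\tag{6.2}$$

In that case (C) can be achieved with nonrandom sample sizes.

**Proof:** Assume (C). The set $\mathcal F$ is complete in the norm of $\mathcal B$, and the pieces given by Theorem 4.1 are closed in that norm. By Baire's theorem, one piece contains a relative ball. After mixing its center with a little of the uniform density, we may suppose that the center $g$ is strictly positive. The piece then contains $g+u$ for all sufficiently small $u\in\mathcal B$ with $\int u=0$.

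Let $u_m$ be as in (6.2). For a small fixed $c>0$, the densities $g+c(u_m-\int u_m)$ lie in this piece. They are uniformly bounded and converge to $g$ in distribution, hence in $\mathcal T$ by Lemma 2.4. Continuity on the piece, together with $\int u_m\to0$, gives $\theta(u_m)\to0$.

Conversely, assume (6.2). For each $\varepsilon$ there is an $\eta>0$ such that $\|u\|_{\mathcal B}\le2/\varepsilon$ and $\|u\|_*\le\eta$ imply $\|\theta(u)\|\le\varepsilon$. List a countable $\|\cdot\|_*$-dense subset of $\{g\in\mathcal F:\|g\|_{\mathcal B}\le1/\varepsilon\}$. Choose a fixed sample size for which the empirical distribution function is uniformly within $\eta/3$ of the true one with probability at least $1-\varepsilon$. Report $\theta(g)$ for the first listed $g$ whose distribution function is within $\eta/2$ of the empirical one, or zero if there is none. The coverage is at least $1-\varepsilon$ once $1/\varepsilon\ge\|f\|_{\mathcal B}$. □

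For $\theta(f)=f(x)$ with $0<x<1$, condition (6.2) holds in every Hölder space, by the Arzelà–Ascoli theorem. It fails in the space of absolutely continuous functions with norm $\|u\|_\infty+\|u'\|_1$, as is shown by triangles of height one shrinking to $x$. Hence no closed procedures meet all sufficiently small mean square error levels at every absolutely continuous density on $[0,1]$. In particular, no choice of $\varepsilon$, $M$, $K$ and $h_n$ in the rule of Davies and Wegman does so.

The last example shows that on other classes random stopping is indispensable.

**Example 6.4:** Let $\mathcal F$ consist of the densities on the line that are continuous at $x$ and monotone on some unknown open interval containing $x$. Then (C) holds for $f(x)$, but not with nonrandom sample sizes.

Take as pieces the members of $\mathcal F$ that are nonincreasing, or nondecreasing, on $(x-1/k,x+1/k)$. Each piece is closed, since it is defined by weak inequalities between the masses of intervals of equal length. On each piece, $f(x)$ lies between its left and right averages and so is continuous, as in Example 3.3. Thus (C) holds.

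Suppose that nonrandom sample sizes suffice. Take $x=1/2$, and consider the continuous nonincreasing densities on $[0,1]$, which form a complete space in the supremum norm. Those with coverage at least $2/3$ at $\varepsilon=1/m$ for all $m\ge k$ form a closed set in that norm, by (2.1). By Baire's theorem, for some $k$ this set contains a relative ball, with center $g$ say.

Choose members $u_j^+$ and $u_j^-$ of the space, bounded by $3$, that tend in $L_1$ to the uniform density on $[0,\frac12]$ and satisfy $u_j^+(x)\ge1$ and $u_j^-(x)=0$. For a small fixed $\lambda>0$, both mixtures $(1-\lambda)g+\lambda u_j^\pm$ lie in the ball. Fix $m\ge k$ with $1/m<\lambda/2$. The two coverage events at $\varepsilon=1/m$ are disjoint, and each has probability at least $2/3$ under its own mixture. This contradicts (2.1) as $j\to\infty$.

**7. Concluding Remarks:** A consistent estimator does not by itself make it possible to know when to stop. For the asymptotic criterion, what is needed is piecewise continuity. On analytic classes this is the same as being able to test every closed hypothesis about the parameter. When it holds, any consistent estimator can be stopped at the required accuracy.

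These are existence theorems, and no claim is made that the procedures are efficient. The construction does show that not knowing the piece is inexpensive. With probability tending to one as $\delta\to0$, rule (4.2) stops no later than $\max(\lceil1/\delta\rceil,N_j)$, where $N_j$ is the guaranteed rule used for the first piece containing $f$. The estimator in Theorem 4.2 ii is built so that its successive differences display its error. That theorem does not assert that the naive rule succeeds with the kernel estimator (1.1).

Domination was used for the Lindelöf property and for the mixtures in Lemma 5.2. We do not know whether Theorem 5.3 remains true for Borel families of distributions that have no dominating measure.
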